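# The Price of Random Updates for Bisimulation Metrics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Comanici, Panangaden and Precup showed that the bisimulation metric of a Markov Decision Process can be computed by updating pairs of states in any fair order. In their experiments, uniformly random updates did worst. We ask how much slower this schedule is than updating all pairs together, and which property of the process decides. The answer is an entropy Λ of the optimal transport plans. For every Markov chain, and for almost every decision process, the slowdown is within universal constant factors of 1 + Λ. When the all-pairs rate is bounded, it equals Λ up to an additive O(log(2 + Λ)). The worst case on n states is then (1 + o(1)) ln n, although value iteration has no such penalty. The cause is that the Earth Mover's Distance seeks out stale entries. Our lower bound rests on an online rounding of transport plans that obeys a Kraft-type inequality. We also show that sampling states instead of pairs removes the dependence on n.**

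## I. Introduction

Bisimulation metrics measure how differently two states of a Markov Decision Process (MDP) behave. Ferns et al. [1] compute them by a fixed-point iteration that solves transportation problems for all pairs of states at each step. Comanici, Panangaden and Precup [2] proved that the pairs may be updated in any order that returns to each of them infinitely often. Their theorem gives no rate. In their experiments the *uniform asynchronous update*, which draws a random pair at each step, was the slowest method.

One might blame the coupon collector, since about $N\ln N$ draws are needed to see all of $N$ pairs. This logarithm appears in the bounds for randomized value iteration in [3]. It cannot be the whole explanation: as we recall in Section II, the rate of value iteration does not actually suffer from it.

What distinguishes the metric is the minimization over transport plans. The estimates increase with time, so stale entries are cheap and attract mass. Suppose that two states move uniformly into disjoint sets of $q$ states, and that all plans are equally good for the true metric. After almost $\ln q$ sweeps of $N$ draws each, the successor pairs that have been missed typically still contain a perfect matching. A plan supported on that matching sees none of the work done in the meantime.

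We determine the size of this effect, process by process. Let $r$ be the exponential rate of convergence of the all-pairs update, and let $\sigma$ be the factor by which the uniform update is slower at equal cost.

- Our main result is that, for every Markov chain and almost every MDP,
$$\sigma-1-\ln\sigma\;\le\;\Lambda\;\le\;\sigma+2\ln\sigma+r+3 .$$
Here $\Lambda$ is an entropy of the optimal plans, defined by a deterministic eigenvalue problem. The left inequality holds for all MDPs and cannot be improved. One transition matrix can have $\sigma$ close to $1$ or close to $\ln |S|$, depending on the rewards.

- Our second result is a remedy. If one draws a *state* and updates all pairs containing it, the slowdown is $O(1+r+\ln|A|)$, where $A$ is the set of actions. Each pair is updated exactly as often as before.

Work since [2] has produced exact on-the-fly algorithms [4], entropy-regularized solvers [5] and a polynomial-time algorithm for MDPs [6]. These replace the iteration and do not analyze its random schedules. Castro [7] proves convergence of sampled updates in deterministic MDPs, where there is no plan to choose.

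The closest quantitative results come from other fields. Synchronized networks with exponential delays lose a factor logarithmic in the degree [8], and our upper bound has the form of the speed of a branching random walk [9]. In those models a node waits for all of its neighbours, whereas a plan must respect two marginals and remain optimal. The maximum of a random assignment [10], [11] describes one step of our problem, with uniform marginals and all plans allowed. We need arbitrary marginals, restricted sets of plans, and many steps that share the same randomness. We know of no earlier characterization of the rate for individual processes.

Section II fixes notation, and Section III defines the entropy. Section IV constructs the online rounding, which Section V uses to prove the main theorem. Section VI analyzes the new schedule. Section VII gives extremal examples, and Section VIII lists open questions.

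## II. Bisimulation Metrics and Update Schedules

### A. Problem definition

Let $\langle S,A,P,R,\gamma\rangle$ be a finite MDP with $n$ states, transition laws $P_{sa}$, rewards $R_{sa}\in[0,1]$ and discount $\gamma\in(0,1)$. A Markov chain is an MDP with one action. Let $b$ be the largest support size of any $P_{sa}$. We write $\|\cdot\|$ for the maximum norm and $\operatorname{spr}$ for the spectral radius.

A *plan* from $\mu$ to $\nu$ is a distribution on $S\times S$ with these marginals. The plans form a polytope $\Pi(\mu,\nu)$. Define
$$F(h)(s,s')=\max_a\Big(|R_{sa}-R_{s'a}|+\gamma\min_{\pi\in\Pi(P_{sa},P_{s'a})}\langle\pi,h\rangle\Big).\tag{1}$$
The map $F$ is monotone and is a $\gamma$-contraction, whether or not $h$ is a metric. Its fixed point is the bisimulation metric $d^*$ [1], [2].

### B. Schedules and their rates

Every schedule starts from $h=0$. Updating an unordered pair $\{s,s'\}$ replaces $h(s,s')=h(s',s)$ by $F(h)(s,s')$. Monotonicity gives $0\le h\le d^*$ throughout. A *sweep* is the cost of $N=\binom n2$ updates.

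After $k$ sweeps, the **all-pairs update** holds $F^k(0)$. Its rate is
$$r=\lim_{k\to\infty}-\tfrac1k\ln\|d^*-F^k(0)\|\;\ge\;\ln(1/\gamma).$$
Lemma 2 shows that the limit exists. We assume throughout that $r<\infty$, since otherwise there is no rate to compare with.

For the **uniform update**, give each unordered pair an independent Poisson clock of rate one, and update the pair whenever its clock rings. Successive pairs are then independent and uniform, and one unit of time costs one sweep on average. For a random process $f_t$, put
$$\operatorname{rate}(f)=\liminf_{t\to\infty}-\tfrac1t\ln E\|f_t\|.$$
If $h_t$ is the estimate at time $t$, the *slowdown* is
$$\sigma=r/\operatorname{rate}(d^*-h).$$

For $x\ge0$, let $c(x)$ be the solution $c\ge1$ of $c-1-\ln c=x$. Since $c-1-\ln c\ge c/2-\ln2$,
$$c(x)\le2(1+x),\qquad c(x)\le x+1+\ln(2+2x).\tag{2}$$

### C. Asynchronous value iteration

For comparison, run value iteration from $V_0=0$ with a rate-one clock at each state. Let $P^*$ be the transition matrix of an optimal policy. An update at $s$ leaves an error of at most $\gamma P^*(V^*-V)(s)$. This bound is linear, so
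$$0\le E(V^*-V_t)\le e^{-t(I-\gamma P^*)}V^*\le e^{-(1-\gamma)t}\|V^*\|.$$
The rate is therefore at least $1-\gamma$, whatever the size of the MDP. The argument fixes the maximizer in advance. Fixing the minimizer in (1) would give an inequality in the wrong direction.

## III. Optimal Plans and Their Entropy

### A. The entropy

Let $Z$ be the set of ordered pairs at positive distance. Functions on $Z$ are extended by zero to $S\times S$. For $z=(s,s')\in Z$, call an action *maximizing* if it attains the maximum in $F(d^*)(z)$. Let $K_{z,a}$ be the set of plans in $\Pi(P_{sa},P_{s'a})$ that are optimal for the cost $d^*$. It is convex and compact.

Choose a maximizing action $a(z)$ for each $z\in Z$, the same for a pair and its reverse. Put
$$K_z=K_{z,a(z)},\qquad m_z(i,j)=\min\big(P^{\,i}_{s\,a(z)},P^{\,j}_{s'a(z)}\big).$$
Every plan in $K_z$ is bounded entrywise by $m_z$. A *selection* is a family $\pi=(\pi_z)_{z\in Z}$ with $\pi_z\in K_z$. For $0\le\theta<1$, define a $Z\times Z$ matrix and a number by
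$$M_\theta^\pi(z,y)=\gamma\,\pi_z(y)^{1-\theta}m_z(y)^\theta,\qquad \rho(\theta)=\max_\pi\operatorname{spr}M^\pi_\theta .$$
If there are several choices of actions, we fix one that minimizes $\rho(0)$. Lemma 2 will show that $\rho(0)=e^{-r}$.

**Definition.** The *transport entropy* of the MDP is
$$\Lambda=\frac{-\ln\rho(0)}{\theta^*},\qquad\text{where }\theta^*=\sup\{\theta\in[0,1):\rho(\theta)<1\}.$$

To explain the name, note that $\pi(i,j)/m(i,j)$ is the larger of the conditional probabilities $\pi(j\mid i)$ and $\pi(i\mid j)$. Thus $\theta^{-1}\ln\sum\pi^{1-\theta}m^\theta$ is a conditional entropy of Rényi type. It is $0$ for a deterministic plan, and $\ln q$ for the product of two uniform laws on $q$ points. If $\theta^*<1$, then $\Lambda=(\theta^*)^{-1}\ln(\rho(\theta^*)/\rho(0))$ is the corresponding entropy per step.

We use Kingman's inequality [12]. If $B_1,\dots,B_l$ are nonnegative square matrices of the same size and $\alpha_1,\dots,\alpha_l>0$ sum to one, then
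$$0\le B\le\prod_iB_i^{\alpha_i}\ \text{ entrywise}\quad\Longrightarrow\quad\operatorname{spr}B\le\prod_i(\operatorname{spr}B_i)^{\alpha_i}.\tag{3}$$
The powers and the product on the left are also taken entrywise.

Let $G_\theta w=\max_\pi M^\pi_\theta w$, with the maximum taken row by row, and write $G=G_0$. Thus $Gu(z)=\gamma\max_{\pi\in K_z}\langle\pi,u\rangle$.

**Lemma 1.** *(a) For any choice of actions and any $\beta>\rho(\theta)$, there is $w\ge1$ with $G_\theta w\le\beta w$.*

*(b) Suppose $r_0=-\ln\rho(0)$ is finite. Then $r_0\le\Lambda\le r_0+\ln b$, and $\rho(\theta)\le e^{-r_0+\theta\Lambda}$ for $0\le\theta<\theta^*$.*

*Proof:* (a) This is the policy improvement argument of [13]. For each selection, $w_\pi=\sum_k\beta^{-k}(M_\theta^\pi)^k1$ solves $w=1+M_\theta^\pi w/\beta$, and it depends continuously on $\pi$. Take $w=w_\pi$ with the largest sum of entries, and take $\pi'$ with $M^{\pi'}_\theta w=G_\theta w$. Then $w\le1+M^{\pi'}_\theta w/\beta$. Iterating gives
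$$w\le1+M^{\pi'}_\theta w/\beta\le w_{\pi'}.$$
Maximality forces equality, so $G_\theta w=\beta(w-1)$.

(b) We have $\theta^*\le1$, so $\Lambda\ge r_0$. The matrix $m=(m_z(y))$ has row sums at most $b$, and $M_\theta^\pi\le(M_0^\pi)^{1-\theta}m^\theta$. By (3), $\rho(\theta)\le e^{-r_0(1-\theta)}b^\theta$. Hence $\theta^*\ge r_0/(r_0+\ln b)$.

If $0<\theta<\theta'$ and $\rho(\theta')<1$, then (3) applied to $M^\pi_0$ and $M^\pi_{\theta'}$ gives $\rho(\theta)\le e^{-r_0(1-\theta/\theta')}$. Let $\theta'\to\theta^*$. ■

### B. The error near the fixed point

Call the MDP *regular* if every $z\in Z$ has exactly one maximizing action. Let $u_t$ be the function on $Z$ obtained by running the uniform update with $G$ in place of $F$, starting from $u_0=1$. A given pair is untouched at time $t$ with probability $e^{-t}$, so $\operatorname{rate}(u)\le1$.

**Lemma 2.** *The all-pairs rate exists and equals $-\ln\rho(0)$. Moreover, $\operatorname{rate}(d^*-h)\ge\operatorname{rate}(u)$, with equality for regular MDPs.*

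*Proof:* Let $\underline Gu(z)=\gamma\min_a\max_{\pi\in K_{z,a}}\langle\pi,u\rangle$, where $a$ ranges over the maximizing actions. Then $\underline G\le G$, with equality in the regular case. Choose $\eta>0$ so small that:

1) $d^*\ge\eta$ on $Z$;
2) each non-maximizing action misses the maximum in $F(d^*)$ by at least $\eta$;
3) each non-optimal vertex of each polytope in (1) has $d^*$-cost at least $\eta$ above the optimum.

Suppose $0\le u\le\eta$ on $Z$. By 3), each minimum in $F(d^*-u)$ is attained in $K_{z,a}$. By 2), the maximum is attained at a maximizing action. Hence
$$d^*-F(d^*-u)=\underline Gu.\tag{4}$$
Fix $k_0$ with $\gamma^{k_0}\|d^*\|\le\eta$. Monotonicity and (4) give
$$d^*-F^{k_0+k}(0)\;\le\;\eta\,\underline G^k1\;\le\;d^*-F^k(0).$$
For the first claim it therefore suffices to show that $\|\underline G^k1\|^{1/k}\to\rho(0)$.

Lemma 1(a) bounds the upper limit by $\rho(0)$. Conversely, suppose $\|\underline G^k1\|<\beta^k$ for some $k$. For small $\varepsilon>0$, the monotone homogeneous map $Hu=\underline Gu+\varepsilon\|u\|1$ satisfies $H^k1\le\beta^k1$. Then $w=\min_{0\le l<k}\beta^{-l}H^l1$ is positive and symmetric, and $\underline Gw\le Hw\le\beta w$. For the actions attaining the minimum in $\underline Gw$, every matrix $M_0^\pi$ has spectral radius at most $\beta$. Since our choice of actions minimizes $\rho(0)$, we get $\rho(0)\le\beta$.

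Now consider the random schedule. Cut time into rounds, each ending as soon as all pairs have been updated during it. A round contracts the error by $\gamma$, and lasts longer than $t$ with probability at most $Ne^{-t}$. The end $T$ of round $k_0$ therefore satisfies $Ee^{\lambda T}<\infty$ for $\lambda<1$.

By (4), $d^*-h_{T+t}\le\eta u'_t$, where $u'$ is a copy of $u$ independent of $T$. For $0\le\lambda<\operatorname{rate}(u)$, it follows that
$$E\|d^*-h_t\|\le C\,Ee^{-\lambda(t-T)}=O(e^{-\lambda t}).$$
In the regular case, comparison with the run started from $d^*-\eta1$ also gives $d^*-h_t\ge\eta u_t$. ■

Monotonicity and homogeneity of $G$ imply $E\|u_{t+t'}\|\le E\|u_t\|\,E\|u_{t'}\|$. For regular MDPs, the lower limit defining the rate is therefore a limit.

**Lemma 3.** *Every Markov chain is regular. For any fixed $P$, the MDP is regular for Lebesgue-almost every $(R,\gamma)$.*

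*Proof:* The first claim is immediate. For the second, $d^*$ solves one of finitely many linear systems, obtained from (1) by fixing at each pair an action, a sign for the reward difference, and a vertex plan. The solution of each system is analytic on $\mathbb R^{S\times A}\times(-1,1)$.

A tie between $a\ne a'$ at $s\ne s'$ is thus a zero of one of finitely many analytic functions. At $\gamma=0$ each of these has the form $\pm(R_{sa}-R_{s'a})\pm(R_{sa'}-R_{s'a'})$. None vanishes identically, so their zero sets are null. ■

Ties between *plans* behave differently: they persist on open sets of rewards, as Section VII shows.

## IV. Transport Plans that Wait

To bound the error from below, we need plans that favour stale pairs. Choosing the stalest plan would reveal information about clocks that later steps use again. We therefore build the plan online. Each edge has an exponential alarm, and its mass must be fixed when that alarm rings. The aim is to keep mass on the edges that ring late.

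Martingales that preserve marginals are a standard tool in dependent rounding [14], [15], and the directions used below are those of affine scaling [16]. The feature we need is the Kraft-type inequality (5), which controls all edges at once.

**Lemma 4.** *Let $\bar\pi\in\Pi(\mu,\nu)$ have support $D$, and let $m(i,j)=\min(\mu_i,\nu_j)$. Let $(X_y)_{y\in D}$ be independent exponential alarms of mean one. There is a random plan $\pi\in\Pi(\mu,\nu)$, supported in $D$, such that:*

1) *$\pi(y)$ is determined by the history of the alarms up to time $X_y$;*
2) *$E\pi=\bar\pi$;*
3) *the mean waiting times $\tau(y)=E[\pi(y)X_y]/\bar\pi(y)$ are at least $1$, and for every $\varepsilon>0$,*
$$\sum_{y\in D}m(y)\,e^{-(1+\varepsilon)\tau(y)}\le\frac8{\varepsilon^2}.\tag{5}$$

*Proof:* *Construction.* We evolve a plan $x(t)\in\mathbb R^D$ from $x(0)=\bar\pi$. An edge is *live* until its alarm rings. Let $\xi(t)$ agree with $x(t)$ on live edges and vanish elsewhere.

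Let $B$ be the linear map sending a vector in $\mathbb R^D$ to its two marginals. Let $Q=Q(t)$ be the orthogonal projection onto the kernel of $B\operatorname{diag}(\xi)$. Define
$$v^y_z=\xi_zQ_{zy},\qquad \ell_y=1-Q_{yy}\in[0,1].$$
Then $Bv^y=0$. The vector $v^y$ vanishes on edges that are no longer live, and $v^y=0$ if $\xi_y=0$. The dynamics are as follows.

- Between alarms, $\dot x=\sum_yv^y$.
- When alarm $y$ rings, $x$ jumps to $x-v^y$.

Between alarms $|\dot x_z|\le|D|\,\xi_z$, so the support of $\xi$ does not change. On vectors with a fixed support, $B\operatorname{diag}(\xi)$ has constant rank and $Q$ is smooth. The flow is therefore well defined.

A jump multiplies each live coordinate $x_z$ by $1-Q_{zy}\ge0$. So $x(t)$ is always a plan, and $x_y$ is frozen at time $X_y$ with value $\xi_y\ell_y$, evaluated just before the alarm. Let $\pi$ be the final value of $x$. Property 1) holds. The drift exactly compensates the jumps, so $x$ is a bounded martingale, which gives 2).

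*Waiting times.* A live alarm rings at rate one. Hence, for $\varphi\ge0$,
$$E[\pi(y)\varphi(X_y)]=\bar\pi(y)\int_0^\infty\varphi(t)g_y(t)\,dt,\qquad g_y(t)=\frac{E[\xi_y(t)\ell_y(t)]}{\bar\pi(y)}.$$
Thus $g_y$ is a probability density with finite mean $\tau(y)$. By the martingale property,
$$\int_t^\infty g_y=\frac{E[\pi(y);X_y>t]}{\bar\pi(y)}=\frac{E\xi_y(t)}{\bar\pi(y)}\ge g_y(t).$$
So $\int_t^\infty g_y\ge e^{-t}$, and $\tau(y)\ge1$.

*Mass concentrates slowly.* The predictable quadratic variation of $x_z$ grows at rate
$$\sum_y(v^y_z)^2=\xi_z^2Q_{zz}\le x_z^2.$$
Grönwall's inequality gives $Ex_z(t)^2\le\bar\pi(z)^2e^t$. By Cauchy–Schwarz and $\ell_z^2\le\ell_z$,
$$g_z(t)^2\le e^t\,E\ell_z(t).\tag{6}$$

*Few edges are forced to keep their mass.* For $\delta>0$, let $D_\delta=\{y\in D:m(y)>\delta\}$. Let $n_\delta$ be the total number of entries of $\mu$ and $\nu$ that exceed $\delta$. The columns of $B\operatorname{diag}(\xi)$ indexed by $D_\delta$ meet at most $n_\delta$ rows.

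The matrix $I-Q$ projects onto the row space of $B\operatorname{diag}(\xi)$. Its principal submatrix on $D_\delta$ therefore has rank at most $n_\delta$, and eigenvalues in $[0,1]$. Taking the trace gives $\sum_{y\in D_\delta}\ell_y\le n_\delta$. Integrating over $\delta$,
$$\sum_ym(y)\ell_y\le\int_0^\infty n_\delta\,d\delta=2.\tag{7}$$

*Conclusion.* By (6) and (7), $\sum_ym(y)g_y(t)^2\le2e^t$. Minkowski's inequality now gives
$$\bigg(\sum_ym(y)\Big(\int_0^\infty g_y(t)e^{-(1+\varepsilon)t/2}dt\Big)^2\bigg)^{1/2}\le\int_0^\infty\sqrt2\,e^{-\varepsilon t/2}dt=\frac{2\sqrt2}\varepsilon .$$
By Jensen's inequality, the inner integral is at least $e^{-(1+\varepsilon)\tau(y)/2}$. This proves (5). ■

## V. The Rate of the Uniform Update

We first trace the error back to its origin. Fix $t$, and read the clocks backwards from time $t$, continuing them independently before time zero. The reversed clocks are again Poisson processes, and their law does not depend on $t$.

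A *path* of length $k$ is a sequence $\omega=(z_0,\dots,z_k)$ in $Z$. Put $T_{-1}=0$, and let $T_l$ be the first reversed ring of $z_l$ strictly after $T_{l-1}$. For a fixed path, the strong Markov property shows that the increments $T_l-T_{l-1}$ are independent exponentials of mean one. This remains true if the path repeats a pair.

A *strategy* assigns to each path $\omega$ a plan $\pi^\omega\in K_{z_k}$, which may depend measurably on all the clocks. The *weight* of the path is
$$W(\omega)=\prod_{l<k}\pi^{(z_0,\dots,z_l)}(z_{l+1}).$$

**Lemma 5.** *For every strategy,*
$$u_t(z)\ge\sum_{k\ge0}\gamma^k\sum_{\omega}W(\omega)\,\mathbf 1\{T_{k-1}\le t<T_k\},\tag{8}$$
*where $\omega$ ranges over the paths of length $k$ from $z$. Equality holds for some strategy.*

*Proof:* If $T_0>t$, then $z$ has not been updated and $u_t(z)=1$. Otherwise $u_t(z)=\gamma\max_{\pi\in K_z}\langle\pi,u\rangle$, with $u$ read just before time $t-T_0$. Expand each of these values in the same way. The recursion ends because $[0,t]$ contains finitely many rings. Arbitrary plans give the inequality. Maximizing vertices, with a fixed rule for ties, give equality. ■

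A strategy may be strongly correlated with the clocks, but it cannot put more mass than $m_z(y)$ on an edge. The next lemma uses only this constraint and the convexity of $K_z$.

**Lemma 6.** $\operatorname{rate}(u)\ge r/c(\Lambda)$.

*Proof:* Take a strategy attaining equality in (8). Put $\overline W(\omega)=EW(\omega)$ and $m(\omega)=\prod_{l<k}m_{z_l}(z_{l+1})$, so that $W\le m$. For $0<\lambda<\theta<1$, Hölder's inequality gives
$$E[We^{\lambda T_k}]\le m^\theta\,E[W^{1-\theta}e^{\lambda T_k}]\le m^\theta\,\overline W^{1-\theta}(1-\lambda/\theta)^{-\theta(k+1)}.$$

Whenever $\overline W(\omega)>0$, the weights of the one-step extensions of $\omega$ satisfy
$$\frac{\overline W(\omega,y)}{\overline W(\omega)}=\frac{E[W(\omega)\pi^\omega(y)]}{EW(\omega)}.$$
By convexity, the right side is the entry at $y$ of a plan in $K_{z_k}$. Take $\beta>\rho(\theta)$ and $w$ from Lemma 1(a). Induction on $k$ yields
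$$\gamma^k\sum_\omega m(\omega)^\theta\,\overline W(\omega)^{1-\theta}w(z_k)\le\beta^kw(z).$$
Since $w\ge1$ and $\mathbf 1\{t<T_k\}\le e^{\lambda(T_k-t)}$,
$$Eu_t(z)\le e^{-\lambda t}w(z)\sum_k\beta^k(1-\lambda/\theta)^{-\theta(k+1)}.$$
The series converges for a suitable $\beta$ whenever $\lambda<\theta(1-\rho(\theta)^{1/\theta})$.

Let $c=c(\Lambda)$, and take
$$\theta=\frac r{c-1}=\frac r{\Lambda+\ln c}<\theta^*.$$
Lemma 1(b) gives $\rho(\theta)^{1/\theta}\le1/c$. So every $\lambda<\theta(1-1/c)=r/c$ is admissible. ■

For the converse, fix a selection $\bar\pi$. Apply Lemma 4 to each plan $\bar\pi_z$, and let $\tau_z(y)$ be the resulting waiting times. Define the $Z\times Z$ matrix
$$L_\lambda(z,y)=\gamma\,\bar\pi_z(y)\,e^{\lambda\tau_z(y)},$$
with zero entries outside the support of $\bar\pi_z$.

**Lemma 7.** *If $0<\lambda<\operatorname{rate}(u)$, then $\operatorname{spr}L_\lambda<1$.*

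*Proof:* An optimal plan cannot charge both $(i,j)\in Z$ and $(j,i)$, because moving mass to $(i,i)$ and $(j,j)$ would lower its cost. The pairs of $Z$ in the support of $\bar\pi_z$ therefore have distinct clocks. Give each ordered pair outside $Z$ an independent auxiliary clock.

Define a strategy as follows. At the path $(z_0,\dots,z_l)$, apply Lemma 4 to $\bar\pi_{z_l}$, taking as alarms the waiting times from $T_l$ to the next reversed rings. The resulting plan is supported in the support of an optimal plan. By complementary slackness, it belongs to $K_{z_l}$.

Fix a path, and consider the random vectors
$$\big(\pi^{(z_0,\dots,z_l)}(z_{l+1}),\;T_{l+1}-T_l\big),\qquad 0\le l<k.$$
The $l$th vector is a function of the clocks after $T_l$. By property 1) of Lemma 4, it is known at the stopping time $T_{l+1}$. The strong Markov property makes these vectors independent. Jensen's inequality gives
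$$\gamma\,E\big[\pi^{(z_0,\dots,z_l)}(z_{l+1})\,e^{\lambda(T_{l+1}-T_l)}\big]\ge L_\lambda(z_l,z_{l+1}).$$

As a function of the reversed clocks, the strategy does not depend on $t$. Take expectations in (8), multiply by $e^{\lambda t}$ and integrate over $t$. With $\tau_{\max}=\max_{z,y}\tau_z(y)$, we obtain
$$\begin{aligned}\int_0^\infty e^{\lambda t}Eu_t(z)\,dt&\ge\sum_{k\ge1}\gamma^k\sum_\omega E\big[W(\omega)\,e^{\lambda(T_{k-1}-T_0)}(T_k-T_{k-1})\big]\\&\ge e^{-\lambda\tau_{\max}}\sum_{k\ge1}(L_\lambda^k1)(z).\end{aligned}$$
Here the last step of each path contributes $\gamma\bar\pi\tau\ge e^{-\lambda\tau_{\max}}L_\lambda$. The integral is finite for every $z$, so $\operatorname{spr}L_\lambda<1$. ■

The main result follows by combining these two lemmas with (5).

**Theorem 1.** *Every MDP satisfies $\sigma\le c(\Lambda)\le c(r+\ln b)$. Every regular MDP satisfies $\sigma\ge\max(1,r)$ and*
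$$\sigma-1-\ln\sigma\;\le\;\Lambda\;\le\;\sigma+2\ln\sigma+r+3.\tag{9}$$
*In particular, regular MDPs satisfy*
$$\frac{1+\Lambda}6\le\sigma\le2(1+\Lambda),\qquad|\sigma-\Lambda|\le2\ln(2+2\Lambda)+r+3.$$

*Proof:* The first claim follows from Lemmas 1, 2 and 6.

Suppose the MDP is regular, so that $\sigma=r/\operatorname{rate}(u)\ge r$. Let $0<\lambda<\operatorname{rate}(u)$. Since $\tau_z\ge1$, we have $L_\lambda\ge e^\lambda M_0^{\bar\pi}$ for every selection. Lemma 7 gives $e^{\lambda-r}<1$, and hence $\sigma\ge1$. The left side of (9) now restates $\sigma\le c(\Lambda)$.

For the right side, let $0<\varepsilon\le2$ and $\kappa=\ln(8/\varepsilon^2)>0$. Define
$$\frac1\theta=1+\frac{1+\varepsilon}\lambda+\frac\kappa r,\qquad\alpha=\frac{\theta(1+\varepsilon)}\lambda,\qquad\beta=\frac{\theta\kappa}r,$$
so that $\alpha+\beta+\theta=1$. Take a selection $\bar\pi$ attaining $\rho(\theta)$.

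Put $J(z,y)=m_z(y)e^{-(1+\varepsilon)\tau_z(y)}$ on the support of $\bar\pi_z$, and $J(z,y)=0$ elsewhere. By (5), the row sums of $J$ are at most $e^\kappa$. In the following entrywise product, the waiting times cancel:
$$L_\lambda^\alpha\,(M_0^{\bar\pi})^\beta J^\theta=(\gamma\bar\pi)^{1-\theta}m^\theta\ge M_\theta^{\bar\pi}.$$
By (3) and Lemma 7,
$$\rho(\theta)\le(\operatorname{spr}L_\lambda)^\alpha e^{-r\beta+\kappa\theta}=(\operatorname{spr}L_\lambda)^\alpha<1.$$
Thus $\theta\le\theta^*$, that is, $\Lambda\le r/\theta$. Letting $\lambda\uparrow\operatorname{rate}(u)$ gives
$$\Lambda\le r+(1+\varepsilon)\sigma+\ln(8/\varepsilon^2).$$
The choice $\varepsilon=2/\sigma$ proves (9), because $2+\ln2<3$.

Finally, $r\le\sigma$ and $\ln\sigma\le\sigma-1$ give $1+\Lambda\le4\sigma+2\le6\sigma$. The remaining bounds follow from (2) and (9). ■

For example, in a grid world where each move has at most four outcomes, $r\le0.2$ implies $\sigma<4$, however large the grid is.

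## VI. A New Random Strategy

A plan controls which successors are matched, but it cannot change the law of either successor. This suggests attaching the randomness to single states.

In the **star update**, each state has an independent clock of rate $1/2$. When the clock of $s$ rings, all $n-1$ pairs containing $s$ are updated simultaneously. Every pair is still updated at rate one, so the cost per unit of time is unchanged.

**Theorem 2.** *For every MDP, the slowdown of the star update is at most $2c(r+\ln|A|)$.*

*Proof:* The proof of Lemma 2 applies unchanged, so it suffices to bound the process $u_t$ driven by this schedule. Initially $Gu\le u$, and every update preserves this inequality. Updates therefore only decrease $u$, and omitting some of them gives an upper bound. We keep only the updates of the ordered pair $(s,s')$ at the rings of $s$.

Lemma 5 holds for this modified process. Now $T_k$ depends only on the first coordinates $s_0,\dots,s_k$ of the path, and is a sum of $k+1$ independent exponentials of mean two.

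Fix $\beta>e^{-r}$. For every strategy and every realization of the clocks, Lemma 1(a) gives
$$\gamma^k\sum_\omega W(\omega)\le\|G^k1\|\le C\beta^k.$$
Next, sum out the second coordinates, from last to first. The total weight of the paths with given first coordinates is at most $\prod_{l<k}\max_aP_{s_la}^{s_{l+1}}$. These products are deterministic, and their sum over $s_1,\dots,s_k$ is at most $|A|^k$. For $0<2\lambda<\theta<1$, Hölder's inequality yields
$$E\sum_\omega\gamma^kW(\omega)e^{\lambda T_k}\le(C\beta^k)^{1-\theta}\Big(|A|^k(1-2\lambda/\theta)^{-k-1}\Big)^\theta.$$

Put $x=r+\ln|A|$. For $\beta$ close to $e^{-r}$, the sum over $k$ converges provided $e^{x-r/\theta}<1-2\lambda/\theta$. With $\theta=r/(c(x)-1)<1$, this condition reads $2\lambda<r/c(x)$. As in Lemma 6, convergence gives $E\|u_t\|=O(e^{-\lambda t})$. ■

For Markov chains the bound tends to $2$ as $r\to0$, whatever the transport entropy.

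## VII. Extremal Examples

Our first example shows that the transition probabilities alone do not determine the slowdown. Take two blocks $U=\{s_1,\dots,s_q\}$ and $U'=\{s'_1,\dots,s'_q\}$, so that $n=2q$. The chain changes block with probability $\delta\in[0,1/4]$, and then lands uniformly in its current block. It is irreducible when $\delta>0$.

**Proposition 1.** *Fix $\gamma$. In both of the following cases, $r=-\ln(\gamma(1-2\delta))$.*

*(a) If every reward in $U$ exceeds every reward in $U'$, then $\sigma=\ln n+O(\ln\ln n)$.*

*(b) If the rewards in $U$ are distinct and $R_{s'_i}=R_{s_i}+\zeta$, with $\zeta>0$ small enough, then $\sigma=r/(1-e^{-r})\le1+r$.*

*Proof:* (a) Let $V$ be the value function. On each block, $V$ equals the reward plus a constant, and the constant is larger on $U$.

We claim that $d^*(s,s')=|V(s)-V(s')|$. Two states in one block have the same transition law, so their transport cost is zero. For $s\in U$ and $s'\in U'$, every plan costs at least $\langle P_s-P_{s'},V\rangle$. Equality is attained by leaving the common mass in place and moving the rest from $U$ to $U'$ in any way. This verifies the fixed-point equation.

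An optimal plan for such a pair puts no mass on $U'\times U$, and hence puts mass $1-2\delta$ on $U\times U'$. On that set $m=(1-\delta)/q$. The rows of $M_\theta^\pi$ indexed by pairs within one block vanish. By concavity, spreading the mass uniformly maximizes every row sum of the submatrix indexed by $U\times U'$. The reversed pairs behave in the same way. Thus
$$\rho(\theta)=\gamma(1-2\delta)\Big(\frac{q(1-\delta)}{1-2\delta}\Big)^\theta,\qquad\Lambda=\max\Big(r,\ \ln\frac{q(1-\delta)}{1-2\delta}\Big).$$
Now apply Theorem 1.

(b) At $\zeta=0$ we have $d^*(s,s')=|R_s-R_{s'}|$, and the optimal plans are those that match states of equal index. The metric is continuous in the rewards, and each polytope has finitely many vertices. So all optimal plans still match equal indices when $\zeta$ is small.

For $\zeta>0$ we have $d^*(s_i,s'_i)>0$. An optimal plan must then leave as much mass in place as possible, which determines it uniquely. Hence $G$ is a matrix, with spectral radius $\gamma(1-2\delta)$. It follows that $Eu_t=e^{-t(I-G)}1$, whose rate is $1-e^{-r}$. ■

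Together with Theorem 1, part (a) settles the worst case.

**Corollary 1.** *The supremum of $\sigma$ over MDPs with $n$ states and $r\le1$ is $\ln n+O(\ln\ln n)$.*

*Proof:* The upper bound is $c(1+\ln n)$. For the lower bound, use part (a) with $\delta=0$ and $\gamma=1/2$. If $n$ is odd, add a copy of one state that has no incoming transitions, which leaves $\rho(\theta)$ unchanged. ■

On these chains, the star update is faster than the uniform update by a factor of order $\ln n$. Our second example shows that the function $c$ in Theorem 1 is exact.

**Proposition 2.** *For every $\gamma$ and every $x>\ln(1/\gamma)$, there is a sequence of Markov chains with $\Lambda\to x$ and $\sigma\to c(x)$.*

*Proof:* Take a hub that chooses uniformly among $q=\lceil e^{xL}\rceil$ disjoint branches. Each branch passes through $L$ states and returns to the hub. Use two disjoint copies of this chain, with reward $1$ on one copy and $0$ on the other.

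The set $Z$ consists of the pairs from different copies, and all their plans are optimal. Each row of $M_\theta^\pi$ sums to $\gamma$, except at a pair of hubs, where the largest possible sum is $\gamma q^\theta$. A pair of hubs recurs exactly every $L+1$ steps. Hence $\rho(\theta)=\gamma q^{\theta/(L+1)}$. Thus $r=\ln(1/\gamma)$, and $\Lambda\to x$ as $L\to\infty$.

Let $o$ be the pair of hubs. Each choice of one branch from each copy gives a *route* of $L$ pairs, at depths $1,\dots,L$. Since $u_t\ge Gu_t$, a pair at depth $l$ has value at least $\gamma^{L+1-l}u_t(o)$ at time $t$.

Fix $1<c'<c(x)$ and a window $[t,t+c'L]$. Call a route *slow* if the window does not contain rings at its depths $L,L-1,\dots,1$ in that order. Throughout the window, the depth-one value of a slow route equals $\gamma^{l-1}$ times the time-$t$ value at some depth $l\le L$. It is therefore at least $\gamma^Lu_t(o)$. If the slow routes contain a perfect matching of the branches, it follows that
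$$u_{t+c'L}(o)\ge\gamma^{L+1}u_t(o).$$

Routes are slow independently, with the probability $p$ that a sum of $L$ unit exponentials exceeds $c'L$. By Cramér's theorem, $p=e^{-L(c'-1-\ln c')+o(L)}$, so $qp/\ln q\to\infty$. A random $q\times q$ bipartite graph with such an edge probability has a perfect matching with probability $1-o(1)$ [17].

Disjoint windows are independent, so
$$\operatorname{rate}(u)\le\frac{(L+1)r+o(1)}{c'L}.$$
Thus $\liminf\sigma\ge c'$. Let $c'\uparrow c(x)$, and use Theorem 1 for the upper bound. ■

## VIII. Conclusion and Future Work

The cost of drawing pairs at random is governed by the freedom left in the optimal transport plans. Theorem 1 measures this cost for every Markov chain and almost every MDP. Theorem 2 shows that drawing states replaces it by a cost depending only on the number of actions and the all-pairs rate.

Our results concern the asymptotic rate of the mean error. At a fixed accuracy, plans that are only nearly optimal also matter, and it would be useful to have a version of $\Lambda$ that accounts for them. We have not determined the almost-sure rate.

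The lower bound assumes that maximizing actions are unique. When they are tied, the maximization can seek fresh entries while the plans seek stale ones, and we do not know the rate of the resulting game. It is also open whether the term $2\ln\sigma$ in (9), or the term $\ln|A|$ in Theorem 2, is necessary.

## References

[1] N. Ferns, P. Panangaden, and D. Precup, "Metrics for finite Markov decision processes," in *Proc. UAI*, 2004, pp. 162–169.

[2] G. Comanici, P. Panangaden, and D. Precup, "On-the-fly algorithms for bisimulation metrics," in *Proc. QEST*, 2012.

[3] T. Tian, K. Young, and R. S. Sutton, "Doubly-asynchronous value iteration: Making value iteration asynchronous in actions," in *Proc. NeurIPS*, 2022.

[4] G. Bacci, G. Bacci, K. G. Larsen, and R. Mardare, "On-the-fly computation of bisimilarity distances," arXiv:1702.08306, 2017.

[5] S. Calo, A. Jonsson, G. Neu, L. Schwartz, and J. Segovia-Aguas, "Bisimulation metrics are optimal transport distances, and can be computed efficiently," arXiv:2406.04056, 2024.

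[6] M. Suilen and G. A. Pérez, "The complete computational complexity of discounted robust Markov decision processes," arXiv:2612.22698, 2026.

[7] P. S. Castro, "Scalable methods for computing state similarity in deterministic Markov decision processes," in *Proc. AAAI*, 2020.

[8] S. Rajsbaum and M. Sidi, "On the performance of synchronized programs in distributed networks with random processing times and transmission delays," *IEEE Trans. Parallel and Distributed Systems*, vol. 5, pp. 939–950, 1994.

[9] J. D. Biggins, "The first- and last-birth problems for a multitype age-dependent branching process," *Advances in Applied Probability*, vol. 8, pp. 446–459, 1976.

[10] G. Mordant and J. Segers, "Maxima and near-maxima of a Gaussian random assignment field," arXiv:2004.14722, 2020.

[11] M. Lifshits and A. Tadevosian, "On the maximum of random assignment process," *Statistics & Probability Letters*, vol. 187, 2022.

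[12] J. F. C. Kingman, "A convexity property of positive matrices," *Quarterly Journal of Mathematics*, vol. 12, pp. 283–284, 1961.

[13] R. A. Howard and J. E. Matheson, "Risk-sensitive Markov decision processes," *Management Science*, vol. 18, pp. 356–369, 1972.

[14] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, "Dependent rounding and its applications to approximation algorithms," *J. ACM*, vol. 53, pp. 324–360, 2006.

[15] J. Naor, A. Srinivasan, and D. Wajc, "Online dependent rounding schemes for bipartite matchings, with applications," arXiv:2301.08680, 2023.

[16] I. I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Mathematics Doklady*, vol. 8, pp. 674–675, 1967.

[17] P. Erdős and A. Rényi, "On random matrices," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, pp. 455–461, 1964.
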